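\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, dsfont, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}

\title{Monotone Bernoulli factories and the price of non-adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given an increasing function $f$ and independent coins with unknown bias $x$, we ask for an unbiased, $[0,1]$-valued estimator of $f(x)$ which never decreases when a tail is replaced by a head.
We characterise the functions which have such a monotone Bernoulli factory, and the strictly smaller class for which the number of coins can also be drawn before any of them is seen.
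If $f \in C^\rho[0,1]$ with $\rho > 1$ and $f' > 0$, then a monotone factory can be made to use more than $n$ coins with probability $O(n^{-\rho/2})$, which is the optimal rate even without monotonicity.
The same rate is known to be attainable non-adaptively.
We prove that the two requirements together cost exactly one derivative: the optimal rate becomes $n^{-(\rho-1)/2}$, and a finite expected number of coins can be guaranteed if and only if $\rho > 3$.
Convex estimators cost exactly two derivatives, and so on.
\end{abstract}

\section{Introduction}

Many exact simulation algorithms need an event whose probability is a known function of an unknown one.
A Bernoulli factory for $f : [0,1] \to [0,1]$ meets this need by turning an almost surely finite number of independent $\text{Ber}(x)$ variables, or $x$-coins, into one $f(x)$-coin.
Keane and O'Brien \cite{KO94} showed that a non-constant $f$ has a factory precisely when it is continuous and, for some $m \in \bbN$,
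\begin{equation}\label{ko}
\min\{f(x), 1 - f(x)\} \geq \min\{x, 1-x\}^m .
\end{equation}
The number of coins required is governed by the smoothness of $f$ \cite{NP05, HNP11}.
Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite{KKLS25} recast the problem as one of estimation.
For $f : [0,1] \to (0,1)$ in $C^\rho[0,1]$ with $\rho > 3$, they construct an unbiased estimator $\psi(L, S_L) \in [0,1]$ of $f(x)$, where $S_L$ counts the heads among $L$ coins.
Their factory is \textit{non-adaptive}, meaning that $L$ is drawn independently of the coins.

We ask whether such an estimator can inherit the shape of its target: if $f$ is increasing, can $\psi(L, S_L)$ be nondecreasing in $S_L$, and at what cost?
More generally, we call a factory \textit{monotone} if turning tails into heads never lowers its output.
A monotone factory maps ordered inputs to ordered outputs, which is the property behind monotone coupling from the past \cite{PW96}.
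It is also robust.
If it is run on dependent coins whose conditional biases all lie in $[x,y]$, and halts almost surely, then by coupling its mean output lies in $[f(x), f(y)]$.
Non-adaptive factories provide the branching mechanisms of dual processes in population genetics \cite{KLS24}, and there monotonicity says that having more potential parents of a given type cannot make a child less likely to be of that type.

Without monotonicity, adaptivity brings little.
The factory of \cite{KO94} is non-adaptive, so it does not affect existence, and Taylor \cite{Tay26} has recently shown that for $f : [0,1] \to (0,1)$ it does not affect the attainable uniform power-law tails either.
We show that both statements fail for monotone factories.
Theorem \ref{existence} gives the monotone analogues of \eqref{ko} with and without adaptivity, and they differ even among Lipschitz functions.
Theorem \ref{rates} supplies the second row of the following table.
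It lists the largest $q$ such that every $f : [0,1] \to (0,1)$ in $C^\rho[0,1]$, with $\rho > 1$ and $f' > 0$, has a factory which uses more than $n$ coins with probability $O(n^{-q})$, uniformly in $x$.
\begin{center}
\begin{tabular}{l|cc}
 & adaptive & non-adaptive \\ \hline
unconstrained \cite{HNP11, Tay26} & $\rho/2$ & $\rho/2$ \\
monotone & $\rho/2$ & $(\rho-1)/2$
\end{tabular}
\end{center}
Theorem \ref{higher} shows that the last entry becomes $(\rho - r)/2$ if $f^{(r)} > 0$ and the estimator must have nonnegative $r$th differences.

We are not aware of an earlier general treatment of monotone factories, although special cases are familiar.
Mendo's factory for power series \cite{Men19} is monotone and non-adaptive.
With a bounded number of coins, monotone factories yield the same functions as the mixed $k$-out-of-$n$ systems of reliability theory \cite{Sam07}.
An, Henderson and Ryzhik \cite[Theorem 3.3]{AHR22} use such mixtures to represent reaction--diffusion equations with polynomial nonlinearities by random threshold voting, and Corollary \ref{voting} identifies the nonlinearities which arise when the number of voters is unbounded.
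Ahlberg and Steif \cite{AS17} study which laws occur as scaling limits of thresholds of monotone Boolean functions, whereas we require exact representations.

\section{Preliminaries}

As in \cite{KKLS25}, $C^\rho[0,1]$ consists of functions with $\lfloor \rho \rfloor$ continuous derivatives, the last of which is H\"older continuous with exponent $\rho - \lfloor \rho \rfloor$ if $\rho \notin \bbN$.
We write $\|\cdot\|$ for the supremum norm, set $w_m(x) \coloneqq x^m(1-x)^m$, and let $C$ denote a constant which may change between appearances.

Under $\bbP_x$, let $X = (X_1, X_2, \ldots)$ be independent $x$-coins, let $S_n \coloneqq X_1 + \ldots + X_n$, and let $U$ be independent auxiliary randomness whose law does not depend on $x$.
A \textit{factory} for $f$ consists of a stopping time $N$ for the filtration $\sigma(U, X_1, \ldots, X_n)$, $n \geq 0$, and an output $\Psi \in [0,1]$ determined by $(U, X_1, \ldots, X_N)$, such that $\bbP_x(N < \infty) = 1$ and $\bbE_x[\Psi] = f(x)$ for all $x \in [0,1]$.
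It is \textit{monotone} if $\Psi(u, \omega) \leq \Psi(u, \omega')$ whenever $\omega \leq \omega'$ coordinatewise and it halts on both $(u,\omega)$ and $(u, \omega')$.
It is \textit{non-adaptive} if $N$ is a function of $U$, in which case we write $L$ for $N$.
Both properties are preserved by countable mixtures.
They are also preserved by comparing $\Psi$ with an independent uniform variable, which produces an $f(x)$-coin.

\begin{remark}\label{symmetrise}
For a non-adaptive factory, $\psi(n,s) \coloneqq \bbE[\Psi \mid L = n, S_n = s]$ does not depend on $x$.
If the factory is monotone then $\psi(n,s)$ is nondecreasing in $s$, because a uniform subset of size $s$ can be coupled to lie within one of size $s+1$.
Hence monotone, non-adaptive factories exist for the same functions and laws of $L$ as unbiased estimators $\psi(L,S_L) \in [0,1]$ which are nondecreasing in $S_L$.
\end{remark}

Let $p_{n,s}(x) \coloneqq \binom{n}{s} x^s (1-x)^{n-s}$.
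If $P = \sum_{s=0}^n a(s) p_{n,s}$, we call the $a(s)$ its \textit{degree-$n$ coefficients}, and write $P \in \cB_n^+$ if they are nonnegative.
The cones $\cB_n^+$ increase with $n$, and
\begin{equation}\label{derivative}
P' = n \sum_{s=0}^{n-1} [a(s+1) - a(s)]\, p_{n-1,s}.
\end{equation}
In particular, for $0 \leq s < n$ the \textit{threshold rule} $\one\{S_n > s\}$ has mean $\int_0^x n p_{n-1,s}$.

The next lemma is the univariate case of \cite[Lemma 3.1]{Tay26}.
We include the short proof in order to have an explicit constant.

\begin{lemma}\label{inversion}
If $P$ is a polynomial of degree at most $d$, where $d \geq 1$, and $n \geq 4d^2$, then its degree-$n$ coefficients satisfy $|a(s) - P(s/n)| \leq 4 d^2 \|P\| / n$.
\end{lemma}

\begin{proof}
Let $B_n P(x) \coloneqq \bbE_x[P(S_n/n)]$.
For $x \in (0,1)$ and $u$ strictly between $x$ and $t \in [0,1]$ we have $|t-u|/w_1(u) \leq |t-x|/w_1(x)$, so that a first-order expansion with integral remainder gives $\|B_n P - P\| \leq \|w_1 P''\|/n$.
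With $x = \sin^2(\theta/2)$, the second derivative of $P(x)$ in $\theta$ is $w_1 P'' + (1/2 - x)P'$.
It is bounded by $d^2\|P\|$ by Bernstein's inequality, while $\|P'\| \leq 2d^2\|P\|$ by Markov's inequality \cite[Chapter 4]{DL93}.
Thus $B_n - I$, which maps polynomials of degree at most $d$ to themselves, has norm at most $2d^2/n \leq 1/2$ on that space.
The Neumann series yields $\tilde P$ with $B_n \tilde P = P$ and $\|\tilde P - P\| \leq 4d^2\|P\|/n$, and $a(s) = \tilde P(s/n)$.
\end{proof}

We will use it through a one-sided version of the dyadic decomposition in \cite[Proposition 3.3]{Tay26}.

\begin{lemma}\label{dyadic}
Let $\sigma > 0$ and $g \in C^\sigma[0,1]$, and set $n_j \coloneqq 4^{j+1}$.
There are $D > 0$ and polynomials $g_0, g_1, \ldots$ converging uniformly to $g$ such that, for $j \geq 1$, the degree-$n_j$ coefficients of $g_j - g_{j-1}$ lie in $[\delta_j, 3\delta_j]$, where $\delta_j \coloneqq D 2^{-j\sigma}$.
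\end{lemma}

\begin{proof}
By Jackson's theorem \cite[Chapter 7]{DL93}, there are polynomials $P_j$ of degree at most $2^j$ with $\|g - P_j\| = O(2^{-j\sigma})$.
Choose $D$ so that $2\|P_j - P_{j-1}\| \leq \delta_j$ for all $j \geq 1$.
By Lemma \ref{inversion}, the degree-$n_j$ coefficients of $P_j - P_{j-1}$ lie in $[-\delta_j, \delta_j]$.
Take $g_j \coloneqq P_j - 2\sum_{i > j} \delta_i$.
\end{proof}

\section{Existence of monotone factories}

Our first result identifies the functions which can be simulated monotonically.

\begin{thm}\label{existence}
Let $f : [0,1] \to [0,1]$ be non-constant.
\begin{enumerate}
\item[(a)] There is a monotone factory for $f$ if and only if $f$ is continuous and, for some $c > 0$ and $m \in \bbN$,
\begin{equation}\label{growth}
f(y) - f(x) \geq c \int_x^y w_m(t) \, dt \quad \text{for all } 0 \leq x < y \leq 1.
\end{equation}
\item[(b)] There is a monotone, non-adaptive factory for $f$ if and only if $f(x) = f(0) + \int_0^x g$, where $g : (0,1) \to (0, \infty]$ is lower semicontinuous and $g \geq c w_m$ for some $c > 0$ and $m \in \bbN$.
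\end{enumerate}
\end{thm}

\begin{remark}\label{examples}
The strictly increasing polynomial $1/2 + (x - 1/2)^3$ satisfies \eqref{ko} but has no monotone factory.
The average of $x$ and the Cantor function has a monotone factory, but not a monotone, non-adaptive one.
The same is true of the bi-Lipschitz function $\frac12 \int_0^x (1 + \one_K)$, where $K$ is closed, nowhere dense and of positive measure.
Indeed, a lower semicontinuous version of its derivative would equal $1/2$ on a dense set, and hence be at most $1/2$ everywhere.
\end{remark}

\begin{proof}
We prove necessity and sufficiency in (b), and then in (a).

\textit{Necessity in (b).}
Let $F_n(x) \coloneqq \bbE_x[\Psi \mid L = n]$, so that $F_n' \in \cB_n^+$ by Remark \ref{symmetrise} and \eqref{derivative}.
By Tonelli's theorem, $f(x) = f(0) + \int_0^x g$ with
\begin{equation}\label{derivative_series}
g = \sum_{n \geq 1} \bbP(L = n) F_n' .
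\end{equation}
A sum of nonnegative, continuous functions is lower semicontinuous.
Since $f$ is not constant, some $p_{n,s}$ appears in \eqref{derivative_series} with a positive weight, and $p_{n,s} \geq w_n$.

\textit{Sufficiency in (b).}
Following the idea of \cite{KO94}, any continuous $v : [0,1] \to (0,\infty)$ is a countable sum of elements of $\bigcup_n \cB_n^+$: choose $n$ such that $v/3 \leq B_n(v/2) \leq 2v/3$, subtract $B_n(v/2)$ from $v$, and repeat.
The function $g - c w_m$ is nonnegative and lower semicontinuous, so it equals $\sum_{i \geq 1} h_i$ for continuous $h_i \geq 0$ with compact support in $(0,1)$.
Expanding each bracket in $g = \sum_{i \geq 1} w_m [h_i / w_m + c 2^{-i}]$ as above gives
\begin{equation*}
g = \sum_{0 \leq s < n} \pi(n,s)\, n p_{n-1,s}
\end{equation*}
on $(0,1)$, for weights $\pi(n,s) \geq 0$ whose sum is $\int_0^1 g = f(1) - f(0)$.
The factory returns $1$ with probability $f(0)$, returns $0$ with probability $1 - f(1)$, and returns $\one\{S_n > s\}$ with probability $\pi(n,s)$.

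\textit{Necessity in (a).}
The functions $f = \sum_n \bbE_x[\Psi; N = n]$ and $1 - f = \sum_n \bbE_x[1 - \Psi; N = n]$ are both lower semicontinuous, so $f$ is continuous.
For \eqref{growth} we use a pivotal coin, as in Russo's formula \cite{Rus81}.
If $x \in (0,1)$ then the factory halts $\bbP_x$-almost surely on every finite modification of $X$.
Let $D_i \geq 0$ be the output when $X_i$ is set to $1$ minus the output when it is set to $0$.

Suppose that every $D_i$ vanishes $\bbP_{1/2}$-almost surely.
Kolmogorov's zero--one law, applied conditionally on $U$, then gives a function $\phi$ with $\Psi = \phi(U)$ almost surely under $\bbP_{1/2}$.
The null event $\{N = n, \Psi \neq \phi(U)\}$ involves only $U$ and $n$ coins, so it is null under every $\bbP_x$.
Thus $f$ is constant, contrary to assumption.

Hence there are $i$, $m$ and a string in $\{0,1\}^m$ such that, for a set of values of $U$ of positive probability, both runs defining $D_i$ halt within that string and $D_i > 0$.
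The string has $\bbP_x$-probability at least $w_m(x)$, so $\bbE_x[D_i] \geq c w_m(x)$ on $(0,1)$ for some $c > 0$.
For $0 < x < y < 1$, couple $x$-coins $X$ and $y$-coins $X'$, independently across coordinates, so that $X \leq X'$.
Let $Z$ be $X$ with $X_i$ replaced by $X_i'$.
Since $Z \leq X'$, and $D_i$ is independent of $(X_i, X_i')$,
\begin{equation*}
f(y) - f(x) \geq \bbE[\Psi(U,Z) - \Psi(U,X)] = (y-x)\, \bbE_x[D_i] \geq c (y-x) w_m(x).
\end{equation*}
Summing over fine partitions, and using continuity at the endpoints, yields \eqref{growth}.

\textit{Sufficiency in (a).}
The measure $df - c w_m \, dx$ is finite, nonnegative and non-atomic, so it is a sum of measures $\mu_1, \mu_2, \ldots$ with compact supports in $(0,1)$.
Writing $df = \sum_i (\mu_i + c 2^{-i} w_m \, dx)$, normalising each term, and mixing with constant outputs as above, we reduce to the case
\begin{equation}\label{reduced}
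f(x) = \mu([0,x]) + c \int_0^x w_m, \qquad f(1) = 1,
\end{equation}
where $\mu$ is non-atomic and supported on $[a, 1-a]$ for some $a \in (0,1/2)$.

We use open-ended sequential tests, in the spirit of \cite{Rob70}.
For $y \in [a, 1-a]$ and a large integer $k$, let
\begin{equation*}
\tau_y \coloneqq \inf\{n \geq k : |S_n - ny| > n^{3/4}\},
\end{equation*}
and return $1$ if the exit is upwards and $0$ if it is downwards.
This rule is monotone: if $\omega$ exits upwards at time $n$ and $\omega' \geq \omega$, then $\omega'$ exits by time $n$ and cannot do so downwards.
It halts $\bbP_x$-almost surely for all $x \neq y$ by the law of large numbers.
Let $u_y(x)$ and $d_y(x)$ be the $\bbP_x$-probabilities of an upward and a downward exit.
We will show that $u_y$ is a step at $y$ plus a small, regular error.

Write $u_y = \sum_{n \geq k} q_n$, where $q_n \in \cB_n^+$ is the probability of an upward exit at time $n$, and let $0 < x \leq y$.
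Then $q_n(x) \leq e^{-2\sqrt n}$ by Hoeffding's inequality \cite{Hoe63}.
An upward exit requires at least $na$ heads, so also $q_n(x) \leq 2^n x^{na}$, which is at most $2^{-n} x^{m+1}$ when $x \leq 4^{-2/a}$ and $n \geq 2(m+1)/a$.
Using the second bound for $x \leq 4^{-2/a}$ and the first otherwise, we find $q_n(x) \leq C e^{-2\sqrt n} x^{m+1}$ whenever $k \geq 2(m+1)/a$.
Since $|p_{n,s}'| \leq n p_{n,s}/w_1$ and $1 - x \geq a$, it follows that
\begin{equation*}
|q_n'(x)| \leq C n e^{-2\sqrt n} w_m(x),
\end{equation*}
where $C$ depends only on $a$ and $m$.
Set $\varepsilon \coloneqq \min\{1/2, c/4\}$.
For $k$ large enough, and all $y \in [a,1-a]$, the function $u_y$ is therefore continuous on $[0,y]$ and continuously differentiable on $(0,y)$, with $u_y(0) = 0$ and $|u_y'| \leq \varepsilon w_m$.
By symmetry, the same holds for $d_y$ on $[y,1]$, with $d_y(1) = 0$.

Define $e_y \coloneqq u_y'$ on $(0,y)$ and $e_y \coloneqq -d_y'$ on $(y,1)$, and let $\kappa(y) \coloneqq 1 - \int_0^1 e_y \geq 1/2$.
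Because $u_y + d_y = 1$ away from $y$,
\begin{equation}\label{step}
u_y(x) = \kappa(y) \one\{y < x\} + \int_0^x e_y \quad \text{for } x \neq y.
\end{equation}
Let $\nu(dy) \coloneqq \mu(dy)/\kappa(y)$, which has mass at most $2$, and let $\bar e(x) \coloneqq \int e_y(x) \, \nu(dy)$.
Then $|\bar e| \leq c w_m/2$.
Moreover, $\bar e$ is continuous on $(0,1)$ by dominated convergence, because $e_y$ is continuous away from $y$ and $\nu$ has no atoms.
Integrating \eqref{step} against $\nu$ and comparing with \eqref{reduced} gives
\begin{equation*}
f(x) = \int u_y(x) \, \nu(dy) + \int_0^x (c w_m - \bar e).
\end{equation*}
At $x = 1$ the two terms are nonnegative and sum to one, so it suffices to simulate each non-zero term after dividing by its value there.
For the first, draw $y$ from the normalisation of $\nu$ and run the test.
This halts almost surely for every $x$, since $\nu(\{x\}) = 0$.
The second is covered by (b), because $c w_m - \bar e$ is continuous and at least $c w_m/2$.
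\end{proof}

\section{The number of coins}

We now come to the quantitative gap between adaptive and non-adaptive monotone factories.

\begin{thm}\label{rates}
Let $\rho > 1$, and let $f : [0,1] \to [0,1]$ belong to $C^\rho[0,1]$ and satisfy $f' > 0$ on $[0,1]$.
\begin{enumerate}
\item[(a)] There is a monotone, non-adaptive factory for $f$ with $\bbP(L > n) = O(n^{-(\rho-1)/2})$.
\item[(b)] There is a monotone factory for $f$ with $\sup_x \bbP_x(N > n) = O(n^{-\rho/2})$.
\item[(c)] Neither exponent can be increased.
For each $\rho > 1$ there is such an $f$, with values in $(0,1)$, for which every monotone, non-adaptive factory has $\bbE[L^{(\rho-1)/2}] = \infty$ and every factory has $\sup_x \bbE_x[N^{\rho/2}] = \infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Informally, $n$ coins resolve features of width $n^{-1/2}$, and on that scale $f$ may oscillate with amplitude $n^{-\rho/2}$.
An unconstrained rule can reproduce all $\sqrt n$ oscillations at once.
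A monotone rule has total variation at most one, so it must be invoked $\sqrt n$ times as often.
An adaptive factory recovers this factor by abandoning a threshold rule as soon as the threshold appears to be far from $x$.
\end{remark}

Abandoning a rule early sometimes changes its outcome, and so introduces bias.
The next lemma shows that the bias can be removed exactly by perturbing the law of the threshold.

\begin{lemma}\label{early}
Let $n \geq 2$, and let $F$ be a polynomial with $F(0) = 0$ and $F(1) = 1$ such that the degree-$(n-1)$ coefficients of $F'$ lie in $[\delta, 3\delta]$ for some $\delta > 0$.
Then $F$ has a monotone factory with $N \leq n$ such that, for every $x$ and every power of two $m < n$,
\begin{equation*}
\bbP_x(N > m) \leq 32\, t_m, \qquad t_m \coloneqq \sqrt{\frac{3 + \log(n/m)}{m}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $M \coloneqq \{1, 2, 4, \ldots\} \cap [1,n)$.
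For $m \in M$, let $\Pi_m(z)$ be the median of $S_m/m - 4t_m$, $z$ and $S_m/m + 4t_m$, and define
\begin{equation*}
T \coloneqq \Pi_1 \circ \Pi_2 \circ \Pi_4 \circ \cdots \circ \Pi_{\max M}(S_n/n).
\end{equation*}
Then $T$ is nondecreasing in every coin.
Since $\Pi_m(z)$ lies between $z$ and $S_m/m$, we have $T \in [0,1]$, with $T = 0$ if $S_n = 0$ and $T = 1$ if $S_n = n$.

The factory draws a threshold $Y \in [0,1]$ independently of the coins and returns $\one\{Y < T\}$, which is monotone.
It evaluates this indicator by going through $m \in M$ in increasing order.
If $Y < S_m/m - 4t_m$ it stops and returns $1$, and if $Y \geq S_m/m + 4t_m$ it stops and returns $0$.
Otherwise $Y < \Pi_m(z)$ is equivalent to $Y < z$ for every $z$, and it continues.
If it reaches time $n$, it returns $\one\{Y < S_n/n\}$.
When $Y$ has a density bounded by $4$, we get $\bbP_x(N > m) \leq 32 t_m$.
It remains to find such a density for which the mean output is $F(x)$.

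For $\pi = (\pi(0), \ldots, \pi(n-1)) \in \bbR^n$, let $G_\pi(t)$ be the integral over $[0,t]$ of the step function equal to $\pi(s)$ on $[s/n, (s+1)/n)$.
The polynomial $\bbE_x[G_\pi(T)]$ vanishes at $x = 0$, and by \eqref{derivative} the degree-$(n-1)$ coefficients of its derivative are
\begin{equation*}
(Q\pi)(s) \coloneqq n \big( \bbE[G_\pi(T) \mid S_n = s+1] - \bbE[G_\pi(T) \mid S_n = s] \big).
\end{equation*}
We claim that the linear map $Q$ satisfies
\begin{equation}\label{contraction}
\|Q\pi - \pi\| \leq \|\pi\|/4 \quad \text{for all } \pi \in \bbR^n.
\end{equation}
Granting this, let $\alpha$ be the vector of coefficients of $F'$.
Their average is $\int_0^1 F' = 1$, so $\delta \leq 1$.
By \eqref{contraction}, the equation $Q\pi = \alpha$ has a solution, which satisfies $\|\pi\| \leq \frac43 \|\alpha\| \leq 4\delta$ and $\|\pi - \alpha\| \leq \delta$.
Hence $0 \leq \pi \leq 4$ and $\bbE_x[G_\pi(T)] = F(x)$, and setting $x = 1$ shows that $G_\pi(1) = 1$.
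Thus $G_\pi$ is the required distribution function of $Y$.

To prove \eqref{contraction}, fix $s \in \{0, \ldots, n-1\}$.
Let $\xi$ be a uniform binary string of length $n-1$ with $s$ ones, and let $W$ be independent and uniform on $\{1, \ldots, n\}$.
Inserting a $0$ or a $1$ into $\xi$ at position $W$ gives strings $\omega$ and $\omega'$ which are uniform among those with $s$ and $s+1$ ones, respectively.
Write $T$ and $T'$ for the corresponding values of $T$.
Let $R_l$ be the number of ones among the first $l$ entries of $\xi$, and for $m \in M$ set
\begin{equation*}
A_m \coloneqq \Big\{ \Big| \frac{R_l}{l} - \frac{s}{n-1} \Big| > t_m \text{ for some } l \in M \text{ with } l \geq m \Big\}.
\end{equation*}
This event is independent of $W$.
Hoeffding's inequality for sampling without replacement \cite[Section 6]{Hoe63} gives
\begin{equation}\label{bad}
\bbP(A_m) \leq \sum_{i \geq 0} 2 \exp(-2^{i+1} m t_m^2) \leq 4 e^{-6} (m/n)^2 .
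\end{equation}

For both strings, $|S_l - R_l| \leq 1$ and $|S_n/n - s/(n-1)| \leq 1/n$.
As $t_m \geq 1/m$, outside $A_m$ the numbers $S_n/n$ and $S_l/l$, for $l \in M$ with $l \geq m$, all lie within $2t_m$ of $s/(n-1)$.
The argument passed to $\Pi_m$ in the definition of $T$ is in their convex hull, and hence within $4 t_m$ of $S_m/m$.
So outside $A_m$, the map $\Pi_m$ leaves its argument unchanged for both strings.
On $A_m$, it increases the distance between the two arguments by at most $\one\{W \leq m\}/m$, which is the difference between the two values of $S_m/m$.
Therefore
\begin{equation*}
|T' - T| \leq \frac1n + \sum_{m \in M} \frac{\one_{A_m} \one\{W \leq m\}}{m},
\end{equation*}
and if no $A_m$ occurs then $T = s/n$ and $T' = (s+1)/n$.
Since $G_\pi$ is $\|\pi\|$-Lipschitz,
\begin{equation*}
\big| n [G_\pi(T') - G_\pi(T)] - \pi(s) \big| \leq \|\pi\| \sum_{m \in M} \one_{A_m} \Big( 2 + \frac{n}{m} \one\{W \leq m\} \Big).
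\end{equation*}
By independence and \eqref{bad}, the right-hand side has mean $3\|\pi\| \sum_{m \in M} \bbP(A_m) \leq 16 e^{-6} \|\pi\|$, which proves \eqref{contraction}.
\end{proof}

For the lower bounds we need an $L^1$ form of the principle, used in \cite{HNP11, Tay26}, that a rapidly convergent series with terms in $\cB_n^+$ has a smooth sum.
For a continuous function $H$ with period $1/4$, write $\hat H(k) \coloneqq 4 \int_{1/4}^{1/2} H(x) e^{-8\pi \mathrm{i} k x} \, dx$.

\begin{lemma}\label{converse}
Let $P$ be a polynomial and let $H$ be continuous with period $1/4$.
Suppose that $P + H = \sum_{n \geq 1} q_n$ almost everywhere on $[0,1]$, where $q_n \in \cB_n^+$, and set $z_n \coloneqq \int_{1/8}^{7/8} q_n$.
If $\sigma > 0$ and $\sum_n n^{\sigma/2} z_n < \infty$, then $\sum_{j \geq 1} 4^{j\sigma} |\hat H(4^j)| < \infty$.
\end{lemma}

\begin{proof}
Fix an integer $\ell$ greater than both $\sigma$ and the degree of $P$, and let $\eta \coloneqq 1/(8\sqrt n)$.
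For $u \in [1/8, 7/8]$ and $|v| \leq \eta$ we have $|u + \mathrm{i}v| \leq u \sqrt{1 + 1/n}$, and likewise with $1-u$ in place of $u$.
Nonnegativity of the coefficients then gives $|q_n(u + \mathrm{i}v)| \leq \sqrt e \, q_n(u)$.
For $x \in [1/4, 3/4]$, Cauchy's formula yields
\begin{equation*}
|q_n^{(\ell)}(x)| \leq \frac{\sqrt e \, \ell!}{2\pi \eta^\ell} \int_0^{2\pi} q_n(x + \eta \cos\theta) \, d\theta,
\qquad \text{so that} \qquad
\int_{1/4}^{3/4} |q_n^{(\ell)}| \leq C n^{\ell/2} z_n .
\end{equation*}
Let $\Delta_t^\ell$ be the $\ell$th forward difference with step $t \in (0, 1/(4\ell)]$.
Then
\begin{equation*}
\int_{1/4}^{1/2} |\Delta_t^\ell q_n| \leq \min\Big\{ 2^\ell z_n, \; t^\ell \int_{1/4}^{3/4} |q_n^{(\ell)}| \Big\} \leq C \min\{1, t\sqrt n\}^\ell z_n .
\end{equation*}
When $t = 4^{-j}/8$, the operator $\Delta_t^\ell$ annihilates $P$ and multiplies $\hat H(4^j)$ by $(-2)^\ell$.
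Hence $|\hat H(4^j)| \leq C \sum_n \min\{1, 4^{-j}\sqrt n\}^\ell z_n$ for all large $j$.
The claim follows because $\sum_j 4^{j\sigma} \min\{1, 4^{-j}\sqrt n\}^\ell \leq C n^{\sigma/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Apply Lemma \ref{dyadic} to $g = f'$ with $\sigma = \rho - 1$, and fix $J$ such that $g_J > 0$ on $[0,1]$.
By Lemma \ref{inversion}, $g_J \in \cB_{n_*}^+$ for some $n_*$.
For $j > J$ let $\theta_j \coloneqq \int_0^1 (g_j - g_{j-1}) \leq 3\delta_j$ and $F_j(x) \coloneqq \theta_j^{-1} \int_0^x (g_j - g_{j-1})$.
Then
\begin{equation}\label{mixture}
f(x) = f(0) + \int_0^x g_J + \sum_{j > J} \theta_j F_j(x).
\end{equation}
This expresses $f$ as a mixture of constant outputs, of threshold rules on $n_* + 1$ coins, and of the $F_j$, whose weights are $\theta_j = O(n_j^{-(\rho-1)/2})$.

For (a), note that $F_j' \in \cB_{n_j}^+$, so $F_j$ is a mixture of threshold rules on $n_j + 1$ coins.
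For $n > n_*$ we obtain $\bbP(L > n) \leq \sum_{j > J :\, n_j \geq n} \theta_j = O(n^{-(\rho-1)/2})$.

For (b), simulate $F_j$ using Lemma \ref{early} with $n = n_j + 1$ instead.
The $n_j$ grow geometrically, so for every power of two $m > n_*$,
\begin{equation*}
\bbP_x(N > m) \leq C \sum_{j :\, n_j \geq m} n_j^{-(\rho-1)/2} \sqrt{\frac{3 + \log((n_j+1)/m)}{m}} \leq C m^{-\rho/2}.
\end{equation*}
The bound extends to all $m$ because the left-hand side is nonincreasing.

For (c), we first exhibit a real function $H$ of class $C^\rho$ and period $1/4$ such that
\begin{equation}\label{rough}
\sum_{j \geq 1} 4^{j\rho} |\hat H(4^j)| = \infty .
\end{equation}
If $\rho \notin \bbN$, take the Weierstrass function $H(x) = \sum_{j \geq 1} 4^{-j\rho} \cos(8\pi 4^j x)$.
If $\rho \in \bbN$, we use the products of Salem and Zygmund \cite{SZ47} to define
\begin{equation*}
V(t) \coloneqq \sum_{k \geq 1} 2^{-k} \operatorname{Im} \prod_{4^k \leq j < 2 \cdot 4^k} \big( 1 + \mathrm{i} 2^{-k} \cos(4^j t) \big).
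\end{equation*}
Each product has modulus at most $\sqrt e$, so $V$ is continuous.
An integer has at most one expansion in base $4$ with digits in $\{-1,0,1\}$.
Hence $V$ has mean zero, and the coefficient of $\cos(4^j t)$ in $V$ is $4^{-k}$ for each of the $4^k$ indices $j$ in the $k$th product.
A periodic $H$ with $H^{(\rho)}(x) = V(8\pi x)$ therefore exists and satisfies \eqref{rough}.
In both cases, for each integer $r < \rho$, the derivative $H^{(r)}$ satisfies \eqref{rough} with $\rho - r$ in place of $\rho$.

Let $f(x) \coloneqq (1+x)/3 + \varepsilon H(x)$, with $\varepsilon > 0$ so small that $0 < f < 1$ and $f' > 0$.
For a monotone, non-adaptive factory, \eqref{derivative_series} writes $f'$ almost everywhere as the sum of $q_n = \bbP(L = n) F_n' \in \cB_n^+$.
Here $z_n \leq \bbP(L = n)$, because $F_n$ is nondecreasing with values in $[0,1]$.
Lemma \ref{converse} with $\sigma = \rho - 1$ forces $\bbE[L^{(\rho-1)/2}] = \infty$.
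For an arbitrary factory, $f$ is the sum of $q_n(x) = \bbE_x[\Psi; N \vee 1 = n] \in \cB_n^+$, and $z_n \leq \int_0^1 \bbP_x(N \vee 1 = n) \, dx$.
Lemma \ref{converse} with $\sigma = \rho$ forces $\int_0^1 \bbE_x[N^{\rho/2}] \, dx = \infty$.
\end{proof}

Theorem \ref{rates}, nestedness of the spaces $C^\rho[0,1]$, and the non-adaptive rate $n^{-\rho/2}$ of \cite[Theorem 1.1]{Tay26} together locate the thresholds for finite expected cost.

\begin{cor}\label{mean}
Let $\rho > 1$, and consider the functions $f : [0,1] \to (0,1)$ in $C^\rho[0,1]$ with $f' > 0$.
All of them have monotone, non-adaptive factories with uniformly bounded expected number of coins if and only if $\rho > 3$.
If either monotonicity or non-adaptivity is dropped, the condition becomes $\rho > 2$.
\end{cor}

We can also answer our question for the sample sizes used in \cite{KKLS25}, namely $\bbP(L = n) \propto \one\{n \geq k\} n^{-\lambda}$.
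There, a bounded estimator is obtained for $1 < \lambda < (\rho-1)/2$, without a shape constraint.

\begin{cor}\label{zeta}
Let $\rho > 1$ and $\lambda > 1$.
Every $f$ as in Theorem \ref{rates} has, for all sufficiently large $k$, an unbiased estimator $\psi(L, S_L) \in [0,1]$ which is nondecreasing in $S_L$ if and only if $\lambda \leq (\rho+1)/2$.
\end{cor}

\begin{proof}
Comparing sums with integrals gives $\bbP(L \geq n) \geq (k/n)^{\lambda-1}/\lambda$ for $n \geq k$.
If $\lambda \leq (\rho+1)/2$ and $k$ is large, then $L$ stochastically dominates the sample size in Theorem \ref{rates}(a).
Couple the two, ignore the surplus coins, and apply Remark \ref{symmetrise}.
If $\lambda > (\rho+1)/2$, then $\bbE[L^{(\rho-1)/2}] < \infty$ and Theorem \ref{rates}(c) applies.
\end{proof}

A random threshold voting model with branching rate $\beta > 0$ produces the reaction term
\begin{equation}\label{reaction}
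\Phi(x) = \beta \big( \bbP_x(S_L > Y) - x \big),
\end{equation}
where $0 \leq Y < L$ are random integers independent of the coins.
In \cite[Section 3.3]{AHR22} the number of voters $L$ is fixed, and every polynomial vanishing at $0$ and $1$ is obtained.

\begin{cor}\label{voting}
A function $\Phi$ with $\Phi(0) = \Phi(1) = 0$ has the form \eqref{reaction} if and only if it is the indefinite integral of a lower semicontinuous function on $(0,1)$ which is bounded below.
This includes every such $\Phi \in C^1[0,1]$, but not every Lipschitz one.
One can take $\bbE[L] < \infty$ if $\Phi \in C^\rho[0,1]$ for some $\rho > 3$, but not for every $\Phi \in C^3[0,1]$.
\end{cor}

\begin{proof}
Apply Theorems \ref{existence}(b) and \ref{rates}(a) to $f(x) = x + \Phi(x)/\beta$, choosing $\beta$ for the constructions so large that $f' \geq 1/2$.
Since $f(0) = 0$ and $f(1) = 1$, both constructions use only threshold rules.
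A Lipschitz counterexample is obtained by subtracting a linear function from the last example in Remark \ref{examples}.
For the final claim, take $\Phi = H - H(0)$ with $H$ as in \eqref{rough} for $\rho = 3$.
The proof of Theorem \ref{rates}(c) then applies for every $\beta$.
\end{proof}

The loss of one derivative is the first case of a general pattern.
Call an estimator $\psi(L,S_L)$, with $L$ independent of the coins, \textit{$r$-monotone} if the $r$th differences of $s \mapsto \psi(n,s)$ are nonnegative for each $n$.
Thus $2$-monotone estimators are convex in the number of heads.

\begin{thm}\label{higher}
Let $r \geq 2$ be an integer and $\rho > r$.
If $f : [0,1] \to (0,1)$ belongs to $C^\rho[0,1]$ and $f^{(r)} > 0$ on $[0,1]$, then $f(x)$ has an unbiased, $[0,1]$-valued, $r$-monotone estimator with $\bbP(L > n) = O(n^{-(\rho-r)/2})$.
For some such $f$, all of these estimators have $\bbE[L^{(\rho-r)/2}] = \infty$, whatever the law of $L$.
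\end{thm}

\begin{proof}
Apply Lemma \ref{dyadic} to $g = f^{(r)}$ with $\sigma = \rho - r$, and let $h_j$ be the $r$-fold integral of $g_j - g_{j-1}$ from $0$.
By \eqref{derivative}, the degree-$(n_j + r)$ coefficients of $h_j$ lie in $[0, 3\delta_j]$ and have nonnegative $r$th differences.
Let $\theta \coloneqq \sum_{j > J} 3\delta_j$ and $P \coloneqq f - \sum_{j > J} h_j$, which is a polynomial because $P^{(r)} = g_J$.
For large $J$ we have $g_J > 0$ and $0 < P < 1 - \theta$ on $[0,1]$.
Lemma \ref{inversion}, applied to $P$ and to $g_J$, shows that in a sufficiently high degree the coefficients of $P$ lie in $[0, 1-\theta]$ and have nonnegative $r$th differences.
Use the coefficients of $P/(1-\theta)$ as the estimator with probability $1 - \theta$, and those of $h_j/(3\delta_j)$ with probability $3\delta_j$, averaging if two degrees coincide.
This estimator is unbiased and has the stated tail.

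For the converse, take $f(x) = (1 + x^r)/3 + \varepsilon H(x)$ with $H$ as in \eqref{rough} and $\varepsilon > 0$ small.
Given an unbiased, $[0,1]$-valued, $r$-monotone estimator, let $F_n(x) \coloneqq \bbE_x[\psi(n,S_n)]$, so that $0 \leq F_n \leq 1$ and $F_n^{(r)} \in \cB_n^+$.
Integration by parts gives $\int_0^1 w_r F_n^{(r)} \leq \int_0^1 |w_r^{(r)}|$.
Hence the terms $q_n = \bbP(L = n) F_n^{(r)}$ satisfy $z_n \leq C\, \bbP(L = n)$, and their sum converges locally in $L^1$ on $(0,1)$.
Differentiating $f = \sum_n \bbP(L = n) F_n$ in the sense of distributions identifies that sum as $f^{(r)}$.
Lemma \ref{converse} with $\sigma = \rho - r$ completes the proof.
\end{proof}

\section{Implementability}

The factory in Theorem \ref{rates}(a) requires only ordinary polynomial approximations $P_j$ of $f'$ with a known error bound, and a positive lower bound on $f'$.
These determine $D$ and $J$, and Lemma \ref{inversion} then gives $n_*$ explicitly.
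Adding a constant to each $P_j$ so that its integral is $f(1) - f(0)$ at most doubles its error.
It also makes the weights in \eqref{mixture} exactly $\theta_j = 2\delta_j$, so that the level is geometrically distributed given that it exceeds $J$.
A run which selects level $j$ computes the degree-$n_j$ coefficients of the single polynomial $P_j - P_{j-1} + 2\delta_j$.
It then draws an index $s$ with probability proportional to the $s$th coefficient and returns $\one\{S_{n_j+1} > s\}$.

The adaptive factory in Theorem \ref{rates}(b) must also solve the linear system $Q\pi = \alpha$ from Lemma \ref{early}.
The matrix $Q$ does not depend on $f$, and by \eqref{contraction} its condition number in the supremum norm is at most $5/3$ at every level.
However, its size grows with $n_j$, and our bounds count coins rather than arithmetic operations.
The constructions in Theorem \ref{existence} are existence proofs, and we make no claim about their efficiency.

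\section{Open problems}

Theorem \ref{rates} leaves out $\rho \leq 1$.
Monotone, non-adaptive factories can fail to exist for Lipschitz functions by Remark \ref{examples}, but adaptive ones exist whenever \eqref{growth} holds.
We do not know whether they can still attain the rate $n^{-\rho/2}$, say when $f(x) - cx$ is nondecreasing for some $c > 0$.
Our construction for such functions uses open-ended tests, which suggests that an iterated logarithm may be lost.

It would also be useful to determine the best tail for each individual $f$, as \cite{Tay26} does without a shape constraint.
Lemma \ref{converse} indicates that for monotone, non-adaptive factories the relevant quantity is the error of polynomial approximation of $f'$ in $L^1$, in place of that of $f$ in the supremum norm.
Finally, our constructions rely on the reduction of monotone rules to a single threshold.
With several unknown biases, thresholds are replaced by arbitrary increasing sets of head counts, and we do not know the analogue of Theorem \ref{existence}.

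\end{document}
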